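# The Cost of Not Knowing One's Class in Online Personalized Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online personalized mean estimation, each of $A$ agents observes its own data stream and may ask one other agent per step for its running average. It does not know which agents share its mean. Existing algorithms are biased until they have identified these agents, which takes arbitrarily long when the gaps between means are small. We ask how much error has to be accumulated in total. For Gaussian streams of variance $\sigma^2$ and an agent whose class has $m$ members, we show that the minimax cumulative squared error over $T$ steps is
$$\sigma^2\Big[\frac{\ln T}{m}+\Big(1-\frac1m\Big)\ln\min\Big\{T,\frac{A^2}{m^2}\Big\}+O(1)\Big],$$
uniformly in $T$, $A$ and $m$. One algorithm attains this bound for every agent, horizon and configuration of means, without knowing $m$. The lower bound holds even for an agent that knows $m$ and sees every sample in the network. For sub-Gaussian streams and approximately equal means, we obtain the bound up to a constant factor.

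## 1 Introduction

Devices that collect data slowly can learn faster by sharing statistics, provided that they share with the right partners. Asadi et al. (2022) isolated this difficulty in the problem of *online personalized mean estimation*. There, $A$ agents are divided into unknown classes of equal mean. At each step, every agent receives one sample and obtains the running average of one other agent.

Their algorithm ColME pools all agents that a confidence test has not yet rejected. Let $\Delta_a$ be the smallest gap between the mean of agent $a$ and that of another class. ColME identifies the class of $a$ in $\widetilde O(\sigma^2/\Delta_a^2+A)$ steps, and from then on behaves like an oracle that knows the class. Before that time its estimate is biased, and in their experiments it is initially worse than the local average. The authors point out that any pooling algorithm incurs such a bias, and their performance criterion leaves this period aside.

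An agent that uses its estimates while it learns has to pay for this period. We therefore ask: *how large must the area between the error curve of an agent and that of the oracle be?* The biased period can be arbitrarily long. Moreover, the other classes may lie at many different scales and mislead the agent one after another.

We show that the area can be bounded independently of the gaps, and we determine its worst-case value up to an additive constant. An agent with a class of size $m$ can accumulate the same error *as if it had worked alone until time $(A/m)^2$ and had then been told its class*. No algorithm can guarantee less. Our algorithm never decides who belongs to the class. In contrast, we show that on two classes of equal size, the worst-case cumulative error of ColME is asymptotically almost as large as that of local estimation.

Section 2 reviews related work and Section 3 defines the problem. Section 4 presents the algorithm and Section 5 states the main results. Section 6 treats imperfect classes and sub-Gaussian streams, and Section 7 concludes. The proofs are in the appendix.

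## 2 Related Work

Several works build on ColME. Galante et al. (2025) give scalable variants on a graph, whose identification times still depend on $\Delta_a$. Yakimenka et al. (2024) add differential privacy and prove faster convergence than local estimation in mean squared error. These guarantees are not uniform over the means. We know of no gap-free bound on the cumulative error in this model.

In the batch setting, Blanchard et al. (2024) combine the averages of many tasks in high dimension. Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026) show that, at a fixed sample size, one cannot in general match an oracle that knows which sources are useful. Our result bounds the sum of such losses over all sample sizes.

The closest earlier work is in online multitask prediction (Abernethy et al., 2007; Koolen et al., 2012). Koolen et al. use the specialists of Freund et al. (1997), indexed by subsets of tasks, and pay the description length of each subset. Our second phase uses their construction, and a term of order $\ln(A/m)$ per task is to be expected from their bound. Their learner, however, observes every task. With one query per step, merely working alone until every agent has been heard costs $\sigma^2\ln A$, which can far exceed the optimum. The description length also does not give the factor $1-1/m$.

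Our first phase is a kernel version of Tweedie's formula, in the tradition of empirical Bayes (Robbins, 1956; Brown and Greenshtein, 2009), with a regularized denominator as in Jiang and Zhang (2009). Its analysis uses the known relation between integrated Gaussian risk and relative entropy (Guo et al., 2005; George et al., 2006). We join the two phases through nearest-neighbor spacings, whose connection to log-densities goes back to Kozachenko and Leonenko (1987).

## 3 Problem Setting

There are $A\ge2$ agents. At each time $t=1,2,\dots$, agent $l\in[A]$ receives a sample $x_l^t$ with mean $\mu_l\in\mathbb R$. All samples are independent. Except in Section 6, they are Gaussian with known variance $\sigma^2$. By rescaling, we take $\sigma=1$ throughout.

Write $\bar x_l^t=\frac1t\sum_{i\le t}x_l^i$. At time $t$, agent $a$ queries one agent $l$, receives $\bar x_l^t$, and outputs an estimate $\mu_a^t$. It may randomize and may remember past answers.

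**Definition 1 (Class).** The gaps are $\Delta_{a,l}=|\mu_a-\mu_l|$. The class of $a$ is $\mathcal C_a=\{l:\Delta_{a,l}=0\}$, and we write $m=|\mathcal C_a|$.

**Definition 2 (Cumulative error).** The cumulative error of agent $a$ is
$$R_a(T)=\sum_{t=1}^T\mathbb E(\mu_a^t-\mu_a)^2 .$$

Let $\ln_+=\max\{\ln,0\}$ and $\zeta=(A/m)^2$. Our bounds are expressed through
$$L(T,A,m)=\ln\min\{T,\zeta\}+\frac1m\ln_+\frac T\zeta=\frac{\ln T}m+\Big(1-\frac1m\Big)\ln\min\{T,\zeta\}.$$

The letter $C$ denotes a universal constant that may change from line to line. We write $\varphi_v$ for the density of $\mathcal N(0,v)$, $Z$ for a standard Gaussian variable, and $[x]_W$ for the projection of $x$ onto $[-W,W]$. We set $B=A-1$.

## 4 Proposed Approach

We describe the algorithm from the point of view of agent $a$.

### 4.1 Main Concepts

**Definition 3 (Population density and potential).** For $s>0$, let
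$$f_s(x)=\frac1A\sum_{l\ne a}\varphi_{1/s}(x-\mu_l),\qquad F_s=1+f_s,\qquad \Phi(s)=\ln s-2\,\mathbb E\ln F_s\big(\mu_a+Z/\sqrt s\big).$$

Suppose that $a$ knew the other means and observed $y\sim\mathcal N(\mu_a,1/s)$. It could then use the *ideal estimate*
$$y+\frac{F_s'(y)}{sF_s(y)}.\tag{1}$$
This is the posterior mean under the improper prior that adds Lebesgue measure to a mass $1/A$ at each other agent's mean. Its risk is exactly $\Phi'(s)$, so its cumulative risk telescopes, wherever the means lie.

The first phase imitates (1). An average of more than $s$ samples gives an unbiased kernel estimate of the corresponding term of $f_s$. The agent therefore lets $s$ lag slightly behind the true time. The constant $1$ in $F_s$ keeps the estimation errors summable until time $A^2$.

The second phase begins at time $A^2$, when the delay caused by querying one agent at a time has become negligible. The agent then simulates a forecaster that predicts the data of *all* agents, treating itself like any other. This forecaster has a guarantee for the class as a whole, and by symmetry each member bears a share $1/m$ of it. Its prior is chosen so that the agent does not pay again for what it learned in the first phase.

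### 4.2 Algorithm

We call the algorithm GF-ColME, for "gap-free". It queries the other $B$ agents in round-robin, in a uniformly random order drawn at the start.

**First phase ($t\le A^2$).** Set
$$\epsilon_t=t^{-1/32}+(t/A^2)^{1/32},\qquad s_t=t(1-\epsilon_t/4),\qquad n_t=\min\{B,\lceil t^{3/4}/8\rceil\}.$$
At time $1$, output $\bar x_a^1$. At time $t\geq2$, output $\bar x_a^t$ with probability $1-(s_t-s_{t-1})$. Otherwise do the following.

1. Draw $s$ uniformly from $[s_{t-1},s_t]$. Add independent $\mathcal N(0,1/s-1/t)$ noise to $\bar x_a^t$, and call the result $y$.
2. With $l_i$ the agent queried at time $t-i$, form
$$\hat f(x)=\frac{B}{An_t}\sum_{i=0}^{n_t-1}\varphi_{h_i}\big(x-\bar x_{l_i}^{t-i}\big),\qquad h_i=\frac1s-\frac1{t-i}.$$
3. Output
$$\mu_a^t=y+\frac1{\sqrt s}\left[\frac{\hat f'(y)}{\sqrt s\,(1+\hat f(y))}\right]_{1/\epsilon_t}.$$

**Second phase ($t>A^2$).** Let $S=s_{A^2}$, so that $A^2/2\le S\le 3A^2/4$.

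*Data.* For $l\ne a$, let $t_l\le A^2$ be the last time at which $l$ was queried in the first phase, and put $t_a=A^2$. Then $t_l\ge A^2-A+2>S$. For each $l\in[A]$, define:

- $y_l$ as $\bar x_l^{t_l}$ plus independent $\mathcal N(0,1/S-1/t_l)$ noise;
- $z_{l,k}$, for $k\ge1$, as the average of the samples of $l$ at times in $(t_l+(k-1)B,\,t_l+kB]$.

The variables $y_l\sim\mathcal N(\mu_l,1/S)$ and $z_{l,k}\sim\mathcal N(\mu_l,1/B)$ are all independent. By comparing consecutive answers, $a$ knows every $z_{l,k}$ at time $A^2+kB$.

Put $S_k=S+(k-1)B$, $W_k=(S_k/S)^{1/8}$ and $\rho_k=W_k/\sqrt{S_k}$. Let $I_{l,k}$ be the closed interval of radius $\rho_k$ centered at $(Sy_l+B\sum_{i<k}z_{l,i})/S_k$, and let $\Pi_{l,k}$ be the projection onto it.

*Priors.* There is one forecaster for each $j\in\mathbb Z$. Its specialists are the pairs $(D,\theta)$ with $D\subseteq[A]$ and $\theta\in J_j=[j/A,(j+1)/A]$. Let $\lambda_l^j$ be the mass that the density $\frac A2e^{-|Ax-j|}$ gives to the Voronoi cell of $y_l$ among $y_1,\dots,y_A$. Thus $\sum_l\lambda_l^j=1$.

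Under the prior, $\theta$ is uniform on $J_j$ and independent of $D$. The law $\pi^j$ of $D$ is obtained by drawing an integer $r\ge1$ with probability $2^{-r}$, and then including each $l$ independently with probability $r\lambda_l^j/(1+r\lambda_l^j)$.

*Updates.* Draw an independent uniform ordering of $[A]$. In round $k=1,2,\dots$, forecaster $j$ visits the agents in this order. At agent $l$, let $Q_{l,k}^j$ be the law of $\Pi_{l,k}\theta$ under the current weights, conditioned on $l\in D$. Set
$$p_{l,k}^j=\int\varphi_{1/B}(z_{l,k}-\vartheta)\,Q_{l,k}^j(d\vartheta).$$
Multiply the weight of each specialist with $l\in D$ by $\varphi_{1/B}(z_{l,k}-\Pi_{l,k}\theta)/p_{l,k}^j$, and leave the other weights unchanged. The total weight remains $1$.

*Estimates.* Let $\hat\theta_k$ be the mean of the probability measure
$$Q_k=\sum_j\omega_{j,k}Q_{a,k}^j,\qquad \omega_{j,k}\propto2^{-|j-\lfloor Ay_a\rfloor|}\prod_{i<k}p_{a,i}^j .$$
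Output $\bar x_a^t$ for $A^2<t\le A^2+B$. For $k\ge1$, output $\hat\theta_k$ for $A^2+kB<t\le A^2+(k+1)B$.

### 4.3 Baselines

**Local estimation** outputs $\bar x_a^t$ and has $R_a(T)=\ln T+O(1)$.

**The oracle** averages all samples received by the members of $\mathcal C_a$ and has $R_a(T)=\frac1m\ln T+O(1)$.

**ColME** (Asadi et al., 2022), with risk parameter $\delta\in(0,1)$, uses the radius
$$\beta(n)=\sqrt{\tfrac2n\big(1+\tfrac1n\big)\ln\big(8A\sqrt{n+1}/\delta\big)}.$$
At time $t$, it keeps an agent $l$ last queried at time $n$ if $|\bar x_a^t-\bar x_l^n|\le\beta(t)+\beta(n)$. It queries in round-robin, either among all agents or among the kept ones. We consider its simple weighting, which averages the kept values in proportion to their sample counts.

## 5 Theoretical Analysis

The first lemma says that the first phase matches the ideal estimate up to a constant in total.

**Lemma 1 (First phase).** For $T\le A^2$, we have $R_a(T)\le\Phi(s_T)+C$.

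The error of the second phase is the variance of the oracle plus a cost that comes from the prior. Let $j_*=\lfloor A\mu_a\rfloor$.

**Lemma 2 (Second phase).** For $T>A^2$,
$$R_a(T)-R_a(A^2)\le2\,\mathbb E\ln\frac1{m\lambda_a^{j_*}}+\frac1m\ln\frac T{A^2}+C.$$

This cost is large when many agents are still close to $a$ at time $A^2$. In that case the first phase was correspondingly cheap, and the next lemma shows that the two effects cancel.

**Lemma 3 (Change of phase).** We have $\mathbb E\ln(1/\lambda_a^{j_*})\le\mathbb E\ln F_S(y_a)+C$.

Together, these lemmas give our main result.

**Theorem 1 (Cumulative error of GF-ColME).** For every $A\ge2$, every $(\mu_1,\dots,\mu_A)\in\mathbb R^A$, every agent $a$ and every $T\ge1$, GF-ColME satisfies
$$R_a(T)\le L(T,A,|\mathcal C_a|)+C.$$

The bound cannot be improved, even with unlimited communication.

**Theorem 2 (Lower bound).** Let $A\ge2$, $m\in[A]$ and $T\ge1$. Consider any algorithm for agent $a$, which may know $m$ and $T$ and may use at time $t$ all samples received by all agents up to time $t$. There are means in $[0,2]$ with $|\mathcal C_a|=m$ for which
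$$R_a(T)\ge L(T,A,m)-C.$$

We draw three consequences.

First, once $T\ge(A/m)^2$, the minimax excess over the oracle is
$$2\Big(1-\frac1m\Big)\ln\frac Am+O(1).$$
If the class contains a fixed fraction of the network, this excess is bounded uniformly in the gaps, the horizon and the number of agents. If there are $k$ classes whose proportions have Shannon entropy $\mathcal H$, averaging Theorem 1 over the agents gives
$$\frac1A\sum_aR_a(T)\le2\mathcal H+\frac kA\ln T+C.$$

Second, $L\le\ln T$. Hence no agent, not even one that is alone in its class, ever falls more than a constant behind local estimation.

Third, for this criterion, one query per step is as good as full information up to an additive constant. Relaying messages, as in Galante et al. (2025), cannot improve the worst case by more than that.

ColME does not have such a guarantee, even with two classes.

**Proposition 1 (Cumulative error of ColME).** Fix $\delta\in(0,1)$ and an even $A$. On two classes of size $A/2$ whose means differ by $\Delta$, ColME satisfies
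$$\liminf_{T\to\infty}\ \sup_{\Delta>0}\ \frac{R_a(T)}{\ln T}\ge1-\frac\delta4 .$$

On the same instances, Theorem 1 gives $R_a(T)\le\frac2A\ln T+C$ for every $\Delta$.

## 6 Extension to Imperfect Classes and Sub-Gaussian Streams

We now assume only that each stream is i.i.d. and $1$-sub-Gaussian, as in Asadi et al. (2022). Agents with the same mean may have different distributions. We also count agents whose means are merely close to $\mu_a$.

**Definition 4 (Effective class size).** Let $M=\sum_{l\in[A]}e^{-T\Delta_{a,l}^2}$. Then $|\mathcal C_a|\le M\le A$.

A simple kernel rule, which we call K-ColME, suffices here. It outputs $\bar x_a^t$ for $t\le4$. For each $N=1,4,16,\dots$, it does the following.

1. Draw a uniformly random set $P$ of $n=\min\{N,B\}$ other agents. Query them at times $N+1,\dots,N+n$, and query each of them again $2N$ steps later.
2. For $l\in P$, let $y_l$ be the first answer and $z_l$ the average of the $2N$ samples between the two queries. Let $y_a=\bar x_a^N$, and let $z_a$ be the average of the next $2N$ samples of $a$.
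3. For $4N<t\le16N$, output $\sum_{l\in P\cup\{a\}}\alpha_lz_l$. The weights $\alpha_l$ sum to one and are proportional to $w_l=\exp(-N(y_l-y_a)^2/16)$.

**Theorem 3 (Cumulative error of K-ColME).** For all $1$-sub-Gaussian streams, every agent $a$ and every $T\ge1$, K-ColME satisfies
$$R_a(T)\le C\big(1+L(T,A,M)\big).$$

Since $L$ is nonincreasing in its last argument, the bound also holds with $|\mathcal C_a|$ in place of $M$. It therefore has the same order as the lower bound of Theorem 2.

## 7 Conclusion

We have determined, up to an additive constant, the cumulative error that an agent must accept because it does not know its class. The answer depends on the size of the class and holds for all gaps. Several questions remain.

**Computation.** The second phase of GF-ColME involves integrals and a countable mixture. We have not studied its implementation, optimized the constants or run experiments. K-ColME needs only constant amortized time per step, but its guarantee loses a constant factor.

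**Other distributions.** Theorem 1 uses Gaussian noise with a known common variance. We do not know whether its additive form holds for all sub-Gaussian streams.

**Vector means.** In dimension $d$, a grid of $A/m$ classes in the unit cube is resolved at time about $(A/m)^{2/d}$, whereas meeting a classmate takes about $A/m$ queries. This suggests that the restriction to one query per step becomes costly when $d>2$. We have not proved this.

## Appendix A. Proof of Lemma 1

**Step 1: risk of the ideal estimate.** Put $v=1/s$, $\psi=\ln F_s$ and $y=\mu_a+\sqrt v\,Z$. We have $F_s\ge1$, and the derivatives of $F_s$ are bounded, locally uniformly in $s$. So we may differentiate under the expectation. The heat equation $\partial_vF_s=\frac12F_s''$ and Gaussian integration by parts give
$$\frac d{dv}\mathbb E\psi(y)=\frac12\mathbb E\Big[\frac{F_s''}{F_s}+\psi''\Big]=\frac12\mathbb E\big[2\psi''+\psi'^2\big].$$
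Integrating by parts once more, the risk of (1) is
$$\mathbb E\big(\sqrt vZ+v\psi'(y)\big)^2=v+v^2\,\mathbb E\big[2\psi''+\psi'^2\big]=\Phi'(s).\tag{2}$$

**Step 2: the parameters.** For $1\le t\le A^2$ we have $\epsilon_t\le2$, so $t/2\le s_t<t$. Also $\sum_{t\le A^2}\epsilon_t/t\le C$. Differentiating $t\epsilon_t/4$ shows that, for $t\ge2$,
$$0\le1-(s_t-s_{t-1})\le\min\{1/2,\epsilon_t\}.\tag{3}$$

Fix $t\ge2$ and $s\in[s_{t-1},s_t]$, and write $\epsilon=\epsilon_t$, $n=n_t$, $W=1/\epsilon$. For $i<n$ we have $i\le t^{3/4}/8\le t\epsilon/8$, while $t-s\ge t\epsilon/4$. Hence
$$h_i=\frac{t-i-s}{s(t-i)}\ge\frac\epsilon{8s}.$$
Moreover,
$$\frac{\sqrt t}n\le\max\Big\{8t^{-1/4},\,2\Big(\frac t{A^2}\Big)^{1/2}\Big\}\le8\epsilon^8.\tag{4}$$

**Step 3: the kernel estimate.** Fix $x$ and let $V_i=\varphi_{h_i}(x-\bar x_{l_i}^{t-i})$. Given the query order, the $V_i$ are independent with means $\varphi_{1/s}(x-\mu_{l_i})$. The $l_i$ form a uniform sample without replacement from the other agents. It follows that $\mathbb E\hat f(x)=f_s(x)$ and that the $V_i$ have nonpositive covariances. The same holds for the derivatives in $x$.

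Since $\varphi_h^2\le Ch^{-1/2}\varphi_h$ and $(\varphi_h')^2\le Ch^{-3/2}\varphi_h$, we obtain
$$\operatorname{Var}\hat f(x)\le C\Big(\frac s\epsilon\Big)^{1/2}\frac{f_s(x)}n,\qquad\operatorname{Var}\hat f'(x)\le C\Big(\frac s\epsilon\Big)^{3/2}\frac{f_s(x)}n.\tag{5}$$

**Step 4: the clipped ratio.** Let $g,\hat g\in\mathbb R$ and $d,\hat d>0$, and put $u=[g/d]_W$ and $\hat u=[\hat g/\hat d]_W$. Then
$$|\hat u-u|\le\big(|\hat g-g|+W|\hat d-d|\big)/d.$$
Indeed, if $\hat u>u$, then $\hat u>-W$ and $u<W$, so $\hat u\hat d\le\hat g$ and $ud\ge g$. This gives $(\hat u-u)d\le\hat u(d-\hat d)+\hat g-g$. The other case follows by changing signs.

Apply this with $g=f_s'(y)/\sqrt s$, $d=F_s(y)$, $\hat g=\hat f'(y)/\sqrt s$ and $\hat d=1+\hat f(y)$. The variable $y=\mu_a+Z/\sqrt s$ is independent of $\hat f$, and $f_s/F_s^2\le1$. By (4) and (5),
$$\mathbb E(\hat u-u)^2\le C\frac{\sqrt t}n\epsilon^{-5/2}\le C\epsilon^4.$$
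The Cauchy–Schwarz inequality then gives
$$\mathbb E(Z+\hat u)^2-\mathbb E(Z+u)^2\le\mathbb E\big[|\hat u-u|\,(2|Z|+2W)\big]\le C\epsilon.$$

If $|Z|\le W$, projecting $g/d$ onto $[-W,W]$ does not increase its distance to $-Z$. Otherwise $(Z+u)^2\le4Z^2\le4|Z|^3/W$. Using (2),
$$\mathbb E(Z+u)^2\le\mathbb E(Z+g/d)^2+C\epsilon=s\Phi'(s)+C\epsilon.$$

**Step 5: summation.** The kernel-based output has error $(Z+\hat u)/\sqrt s$, and $s\ge t/4$. The local output has risk $1/t$, and by (3) it is used with probability at most $\epsilon_t$. Averaging over $s$ gives
$$\mathbb E(\mu_a^t-\mu_a)^2\le\Phi(s_t)-\Phi(s_{t-1})+C\epsilon_t/t.$$
Sum over $2\le t\le T$ and add the risk $1$ at time $1$. Since $s_1\in[1/2,1]$ and $F_{s_1}\le2$, we have $\Phi(s_1)\ge-C$. The lemma follows. ∎

## Appendix B. Proof of Lemma 2

Write $j=j_*$ and $\varphi=\varphi_{1/B}$. The estimates used up to time $T$ are $\hat\theta_1,\dots,\hat\theta_N$, where $N=\lceil(T-A^2)/B\rceil-1\le T/B$. Sums over $k$ run from $1$ to $N$ and may be empty. With $b_k=\hat\theta_k-\mu_a$,
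$$R_a(T)-R_a(A^2)\le1+B\sum_k\mathbb Eb_k^2.\tag{6}$$
Since $B\le S$, we have $BW_k^5\le S_k$. Comparison with an integral then gives
$$\sum_kB^2\rho_k^4\le\sum_k\frac B{S_kW_k}\le\frac BS+S^{1/8}\int_S^\infty x^{-9/8}dx\le9.\tag{7}$$

**Step 1: from logarithmic loss to squared error.** Put $p_k=\int\varphi(z_{a,k}-\vartheta)\,Q_k(d\vartheta)$. The measure $Q_k$ is independent of $z_{a,k}$ and is supported on $I_{a,k}$, which has length $2\rho_k$. Jensen's inequality, a Gaussian integral and Hoeffding's lemma give
$$\mathbb E\Big[\ln\frac{p_k}{\varphi(z_{a,k}-\hat\theta_k)}\,\Big|\,Q_k\Big]\le\ln\int e^{-Bb_k(\vartheta-\hat\theta_k)}Q_k(d\vartheta)\le\frac{B^2\rho_k^2b_k^2}2.$$
We also have
$$\mathbb E\Big[\ln\frac{\varphi(z_{a,k}-\mu_a)}{\varphi(z_{a,k}-\hat\theta_k)}\,\Big|\,Q_k\Big]=\frac{Bb_k^2}2.$$
The center of $I_{a,k}$ has law $\mathcal N(\mu_a,1/S_k)$, so $\mathbb Eb_k^2\le2\rho_k^2+2/S_k\le4\rho_k^2$. Subtracting the two displays and using (7),
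$$B\sum_k\mathbb Eb_k^2\le2\,\mathbb E\sum_k\ln\frac{\varphi(z_{a,k}-\mu_a)}{p_k}+C.\tag{8}$$

**Step 2: reduction to forecaster $j$.** For $l\in\mathcal C_a$, define
$$G_l=\mathbb E\sum_k\ln\frac{\varphi(z_{l,k}-\mu_a)}{p_{l,k}^j}.$$
This is finite because $Q^j_{l,k}$ is supported on $I_{l,k}$. By the definition of the mixture weights,
$$\prod_kp_k=\sum_{i\in\mathbb Z}\omega_{i,1}\prod_kp_{a,k}^i\ge\omega_{j,1}\prod_kp_{a,k}^j.$$
Here $\omega_{j,1}=\frac13\,2^{-|j-\lfloor Ay_a\rfloor|}$, and $A(y_a-\mu_a)$ is centered with variance at most $2$. Hence $\mathbb E\ln(1/\omega_{j,1})\le C$. With (6) and (8), this gives
$$R_a(T)-R_a(A^2)\le2G_a+C.\tag{9}$$

**Step 3: the total loss of the class.** Choose an interval $J\subseteq J_j$ of length $(mT)^{-1/2}$ that contains $\mu_a$. This is possible because $T>A^2$. After $N$ rounds, the specialists $(\mathcal C_a,\theta)$ with $\theta\in J$ have total weight at most one:
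$$\pi^j(\mathcal C_a)\,A\int_J\ \prod_k\prod_{l\in\mathcal C_a}\frac{\varphi(z_{l,k}-\Pi_{l,k}\theta)}{p_{l,k}^j}\,d\theta\le1.$$
Take logarithms, apply Jensen's inequality to the uniform law on $J$, and take expectations. Since $\Pi_{l,k}$ is independent of $z_{l,k}$, we get
$$\sum_{l\in\mathcal C_a}G_l\le\mathbb E\ln\frac1{\pi^j(\mathcal C_a)}+\frac12\ln\frac{mT}{A^2}+\sup_{\theta\in J}\frac B2\sum_k\sum_{l\in\mathcal C_a}\mathbb E(\Pi_{l,k}\theta-\mu_a)^2.\tag{10}$$

To bound the first term, keep only $r=m$ in the prior and use $\sum_l\lambda_l^j=1$:
$$\pi^j(\mathcal C_a)\ge2^{-m}\frac{\prod_{l\in\mathcal C_a}m\lambda_l^j}{\prod_{l\in[A]}(1+m\lambda_l^j)}\ge(2e)^{-m}\prod_{l\in\mathcal C_a}m\lambda_l^j.$$

To bound the last term, note that $|\Pi_{l,k}\theta-\mu_a|\le\max\{|\theta-\mu_a|,\operatorname{dist}(\mu_a,I_{l,k})\}$. For $l\in\mathcal C_a$,
$$\mathbb E\operatorname{dist}(\mu_a,I_{l,k})^2=\frac{\mathbb E(|Z|-W_k)_+^2}{S_k}\le\frac C{S_kW_k}.$$
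By (7) and $NB\le T$, the last term of (10) is at most $\frac12+Cm$.

**Step 4: symmetry.** The sequences $(y_l,z_{l,1},z_{l,2},\dots)$ are independent across agents and identically distributed over $l\in\mathcal C_a$. The index $j$ is deterministic. Forecaster $j$ gives no special role to $a$ and visits the agents in a uniformly random order. Therefore $G_l$ and $\mathbb E\ln\lambda_l^j$ do not depend on $l\in\mathcal C_a$.

Dividing (10) by $m$ and using $(\ln m)/m\le1$ yields
$$G_a\le\mathbb E\ln\frac1{m\lambda_a^j}+\frac1{2m}\ln\frac T{A^2}+C.$$
Together with (9), this proves the lemma. ∎

## Appendix C. Proof of Lemma 3

Use the coordinate $u=A(x-\mu_a)$, and put $u_l=A(y_l-\mu_a)$. The variable $U=u_a$ is a centered Gaussian with variance in $[1,2]$, independent of the other $u_l$. The densities of the $u_l$ with $l\ne a$ sum to $f_S(\mu_a+u/A)$, which is at most
$$H(u)=e^{u^2/2}F_S(\mu_a+u/A).$$
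Because $S\le A^2$, the function $H$ is a sum of exponentials of convex quadratics, and so it is convex. Since $H(u)\ge e^{u^2/2}$, it has a minimizer $u^*$, which is deterministic. By convexity, $H\le H(U)$ on the segment between $U$ and $u^*$.

Let $d$ be the distance from $U$ to the nearest $u_l$, $l\ne a$, on this segment, with $d=\infty$ if there is none. A union bound gives $\mathbb P(d\le x\mid U)\le xH(U)$. Since $H\ge1$,
$$\mathbb E\big[\ln_+(1/d)\mid U\big]\le\int_0^\infty\min\{1,H(U)e^{-x}\}\,dx=1+\ln H(U).$$

Put $g=\min\{1,d,|U-u^*|\}$. The interval of length $g/2$ that starts at $U$ and points towards $u^*$ lies in the Voronoi cell of $U$. In the coordinate $u$, the density that defines $\lambda_a^{j_*}$ is $\frac12e^{-|u+A\mu_a-j_*|}$. On that interval it is at least $\frac12e^{-|U|-3/2}$. Therefore
$$\mathbb E\ln\frac1{\lambda_a^{j_*}}\le C+\mathbb E\ln\frac1g\le C+\mathbb E\ln H(U)+\mathbb E\ln_+\frac1{|U-u^*|}.$$
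The last expectation is at most $C$, because the density of $U$ is at most $1$. Finally, $\mathbb E\ln H(U)\le1+\mathbb E\ln F_S(y_a)$. ∎

## Appendix D. Proof of Theorem 1

Suppose first that $T\le A^2$, and let $s=s_T$. Since $F_s\ge1$, we have $\Phi(s)\le\ln T$. Keeping only the classmates of $a$ and using $\sqrt s\le A$,
$$F_s\big(\mu_a+Z/\sqrt s\big)\ge1+\frac{m-1}A\sqrt s\,\varphi_1(Z)\ge\frac mA\sqrt s\,\varphi_1(Z).$$
Hence $\Phi(s)\le\ln\zeta+\ln(2\pi e)$ as well. Lemma 1 gives $R_a(T)\le\ln\min\{T,\zeta\}+C$, which is at most $L(T,A,m)+C$.

Now suppose that $T>A^2$. By Lemma 1,
$$R_a(A^2)\le2\ln A-2\,\mathbb E\ln F_S(y_a)+C.$$
By Lemmas 2 and 3,
$$R_a(T)-R_a(A^2)\le2\,\mathbb E\ln F_S(y_a)-2\ln m+\frac1m\ln\frac T{A^2}+C.$$
Adding these bounds and using $\zeta\le A^2$ gives $R_a(T)\le\ln\zeta+\frac1m\ln(T/\zeta)+C$. ∎

## Appendix E. Proof of Theorem 2

For a bounded random variable $\theta$ independent of $Z$, let $\operatorname{mmse}(s)$ be the Bayes risk of estimating $\theta$ from $\theta+Z/\sqrt s$. This is nonincreasing in $s$. Let $\mathcal I(s)$ be the mutual information between the two variables. Guo et al. (2005) prove that
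$$2\mathcal I(s)=\int_0^s\operatorname{mmse}(x)\,dx.$$
If the density of $\theta+Z/\sqrt s$ is at most $b$, its differential entropy is at least $-\ln b$. Therefore
$$2\mathcal I(s)\ge\ln\frac s{2\pi e\,b^2}.\tag{11}$$

**The prior.** Let $K=\lfloor A/m\rfloor$, and form $K$ disjoint groups of $m-1$ agents other than $a$. Draw independent $c_i$, uniform on $[(i-1)/K,i/K)$, and give mean $c_i$ to group $i$. Give mean $2$ to any remaining agent other than $a$. Finally, set $\mu_a=c_\iota$, where $\iota$ is uniform on $[K]$ and independent of the $c_i$. Then $|\mathcal C_a|=m$, so it suffices to bound the Bayes risk from below. Revealing information to the agent can only lower this risk.

**Times $t\le n$, where $n=\min\{T,K^2\}$.** Reveal $c_1,\dots,c_K$. The samples of the other agents then carry no further information about $\mu_a$.

If $c$ lies in the same interval as $c_i$, then $|c-c_i|\le n^{-1/2}$, so $n(x-c_i)^2\ge\frac n2(x-c)^2-1$. Hence $\varphi_{1/n}(x-c_i)\le\sqrt{2e}\,\varphi_{2/n}(x-c)$. The conditional density of $\bar x_a^n$ therefore satisfies
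$$\frac1K\sum_i\varphi_{1/n}(x-c_i)\le\sqrt{2e}\int_0^1\varphi_{2/n}(x-c)\,dc\le\sqrt{2e}.$$
Apply (11) to the conditional law of $\mu_a$. Since $\operatorname{mmse}\le1$, these times contribute at least
$$\sum_{t=1}^n\operatorname{mmse}(t)\ge2\mathcal I(n)-1\ge\ln n-C.$$

**Times $K^2<t\le T$, if any.** Reveal $\iota$ instead. Now $\mu_a$ is uniform on an interval of length $1/K$, and only the $mt$ samples of its class are informative. For this prior, (11) holds with $b=K$. The Gaussian upper bound on entropy gives $2\mathcal I(s)\le\ln(1+s/K^2)$. These times contribute at least
$$\begin{aligned}\sum_{t=K^2+1}^T\operatorname{mmse}(mt)&\ge\frac2m\Big[\mathcal I\big(m(T+1)\big)-\mathcal I\big(m(K^2+1)\big)\Big]\\&\ge\frac1m\ln\frac{mT}{2\pi eK^2(1+2m)}\ge\frac1m\ln\frac T{K^2}-C.\end{aligned}$$

The total is at least $\frac1m\ln T+(1-\frac1m)\ln\min\{T,K^2\}-C$. Since $K^2\ge\zeta/4$, the theorem follows. ∎

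## Appendix F. Proof of Proposition 1

Fix $\kappa\in(0,1)$, and for horizon $T$ take $\Delta=2(1-\kappa)\beta(T)$. Use the same noise variables $\xi_l^n=\bar x_l^n-\mu_l$ for all $T$.

The time-uniform bound in Asadi et al. (2022, Appendix A) states that $\mathbb P(\exists n:\xi_l^n\ge\beta(n))\le\delta/(8A)$, and likewise for $-\xi_l^n$. Thus, with probability at least $1-\delta/4$, we have $|\xi_l^n|<\beta(n)$ for all $l$ and $n$. By the law of the iterated logarithm, $\xi_l^n/\beta(n)\to0$ almost surely. We work on the intersection of these events.

For all $n$ beyond some random $n_0$, we have $\max_l|\xi_l^n|\le\kappa\beta(n)$. Since $\beta$ is decreasing, $\Delta/2\le(1-\kappa)\beta(n)$ for $n\le T$. For the finitely many $n\le n_0$, we use instead that $\Delta\to0$ as $T\to\infty$. It follows that, for all large $T$,
$$|\xi_l^n|+\Delta/2\le\beta(n)\qquad\text{for all }l\in[A]\text{ and }n\le T.$$

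So ColME keeps every agent up to time $T$, and its sample counts at time $t$ lie in $[t-A,t]$. Its absolute error is then $(1+o(1))\Delta/2$, uniformly over $\kappa T\le t\le T$. Since $T\beta(T)^2\sim\ln T$, its squared errors sum to at least $(1-\kappa)^3(1-o(1))\ln T$. Apply Fatou's lemma and let $\kappa\to0$. ∎

## Appendix G. Proof of Theorem 3

Let $q(x)=\frac1A\sum_le^{-x\Delta_{a,l}^2}$. This function is nonincreasing, at most $1$, and satisfies $q(T)=M/A$. Fix an epoch with $4N<T$. Put $\theta_l=\sqrt N(\mu_l-\mu_a)$, and set $\alpha_l=0$ outside $P\cup\{a\}$.

Given the query schedule and the $y_l$, the $z_l$ are independent with means $\mu_l$ and variances at most $1/N$. The epoch therefore contributes at most
$$12\,\mathbb E\Big[\sum_l\alpha_l\theta_l^2+\sum_l\alpha_l^2\Big]\tag{12}$$
to $R_a(T)$.

**The weights.** Condition on the query schedule. The variable $\chi_l=\sqrt N(y_l-y_a)-\theta_l$ is $\sqrt2$-sub-Gaussian, so $\mathbb Ee^{3\chi_l^2/16}\le2$. With $g_l=e^{-\theta_l^2/8}$, we have
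$$g_le^{-\chi_l^2/8}\le w_l\le\min\big\{1,\,e^{-\theta_l^2/32}e^{\chi_l^2/16}\big\}.$$
Let $X=\sum_{l\in P}g_l$, and note that $g_a=1$. Jensen's inequality, with sums over $P\cup\{a\}$, gives
$$\frac1{\sum_iw_i}\le\frac1{(1+X)^2}\sum_ig_ie^{\chi_i^2/8}.$$
By Hölder's inequality, the conditional expectation of $\alpha_l$ is at most $2e^{-\theta_l^2/32}/(1+X)$. Since $\sum_l\alpha_l^2\le1/\sum_iw_i$, that of $\sum_l\alpha_l^2$ is at most $2/(1+X)$.

We now average over $P$. Sampling is without replacement and $g_l\le1$, so $\operatorname{Var}X\le\mathbb EX$. Chebyshev's inequality then gives $\mathbb E(1+X)^{-1}\le C/(1+\mathbb EX)$. The same argument applies conditionally on $l\in P$. Moreover,
$$1+\mathbb EX\ge nq(N/8),\qquad\mathbb E[X\mid l\in P]\ge\frac{n-1}B\sum_{i\ne a}g_i\ge\mathbb EX-1.$$
Since $\mathbb P(l\in P)\le2n/A$, we conclude that
$$\mathbb E\sum_l\alpha_l^2\le\frac C{1+nq(N/8)},\qquad\mathbb E\alpha_l\le\frac{Cn}A\cdot\frac{e^{-\theta_l^2/32}}{1+nq(N/8)}\quad(l\ne a).\tag{13}$$

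**The bias term.** By Jensen's inequality, (13) and $\theta_a=0$,
$$\begin{aligned}\mathbb E\sum_l\alpha_l\theta_l^2&\le64\ln\Big(1+\sum_l\big(e^{\theta_l^2/64}-1\big)\,\mathbb E\alpha_l\Big)\\&\le64\ln\Big(1+C\,\frac{n\,[q(N/64)-q(N/32)]}{1+nq(N/8)}\Big).\end{aligned}$$
We have $\ln(1+Cx)\le C\ln(1+x)$ for $C\ge1$ and $x\geq0$. Since $q$ is nonincreasing and $n\le T$, the last expression is at most
$$C\ln\frac{1+nq(N/64)}{1+nq(N)}\le C\ln\frac{1+Tq(N/64)}{1+Tq(N)}.$$
As $N$ runs over powers of $4$, these terms telescope in steps of three. Their sum is at most
$$C\ln\frac{1+T}{1+Tq(T)}\le C\ln\min\{1+T,\,A/M\}.$$

**The variance term.** We have $q(N/8)\ge M/A$ and $n=\min\{N,B\}$. So (13) gives
$$\mathbb E\sum_l\alpha_l^2\le C\Big(\min\Big\{1,\frac A{NM}\Big\}+\frac1M\Big).$$
The sum of this bound over the epochs is at most $C\big(1+\ln\min\{T,A/M\}+\frac1M\ln T\big)$.

Both $\ln\min\{T,A/M\}$ and $\frac1M\ln T$ are at most $L(T,A,M)$. The first four steps cost at most $C$. Summing (12) over the epochs proves the theorem. ∎
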